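\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Identifiability for\\ Neural Optimal Transport in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-dual neural optimal transport recovers a transport map by minimizing $c(x,\cdot)-V$, where $c$ is the cost and $V$ is a potential.
For functional data the minimization runs over a Hilbert space, and it can have spurious solutions even when $V$ is optimal.
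Choi, Yoon, Kwon, and Choi proved that the Monge map is the only minimizer if the source measure vanishes on Gaussian null sets.
Their proof quotes the infinite-dimensional versions of the theorems of Rademacher and Brenier.
We give a self-contained proof that uses neither.
The points with two minimizers are covered by countably many closed sets $F$.
For each nondegenerate Gaussian $\gamma$, rotating a sample slightly toward an independent copy gives $\gamma(F)\le p\,\gamma(F)$ with $p<1$.
Identifiability follows, together with existence and uniqueness of the Monge map.
We also shorten the proof of the same authors' criterion for Gaussian smoothing to produce a regular source.
\end{abstract}

\section{Introduction}

Distributions of curves, signals, and fields can be viewed as probability measures on a separable Hilbert space $H$.
Semi-dual Neural Optimal Transport (SNOT) learns a map between two distributions by maximizing over a potential and minimizing over a map \citep{rout,fan}.
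Choi, Yoon, Kwon, and Choi \citep{cykc} recently carried this method over to $H$.

\paragraph{The identifiability problem.}
The method is reliable only if the inner minimization singles out the Monge map.
It can fail at a \emph{tie}, that is, a source point at which the inner problem has two different minimizers.
The main theorem of \citep{cykc}, their Theorem~3.2, excludes this failure for \emph{regular} sources, those that vanish on Gaussian null sets.
Its proof takes the Monge map from \citep[Theorem~6.2.10]{ags} and truncates the associated convex potential to a sequence of Lipschitz functions.
It then applies the Aronszajn--Phelps theorem, by which a Lipschitz function on $H$ is G\^ateaux differentiable outside a Gaussian null set \citep{aronszajn,phelps}.
Most of the work lies in the two quoted results.

\paragraph{A proof by Gaussian rotation.}
We show directly that ties are negligible.
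They are covered by countably many closed sets $F$, each of which has all its differences $z-x$ in a closed cone $\mathcal C\ne H$.
A Gaussian vector $X$ can be moved, without changing its law, with an initial velocity $G$ that is an independent centered Gaussian.
If it is in $F$ at arbitrarily small times, then $X\in F$ and $G\in\mathcal C$.
Therefore
\[
  \Prob(X\in F)\le \Prob(X\in F)\,\Prob(G\in\mathcal C).
\]
For nondegenerate $X$ the last factor is less than one, so $\Prob(X\in F)=0$.

\medskip
The paper contributes the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item We prove that the ties of an arbitrary potential lie in a Gaussian null set (Proposition~\ref{prop:ties}). The proof needs no convex potential, truncation, differentiability theorem, covariance operator, or slicing of a measure along lines.
\item We deduce the identifiability theorem at full strength. Existence and uniqueness of the Monge map are conclusions of the argument (Theorem~\ref{thm:main}).
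\item We give a shorter proof of the smoothing criterion of \citep{cykc}, without disintegration (Theorem~\ref{thm:smoothing}).
\end{itemize}

\paragraph{Relation to prior work.}
The finite-dimensional identifiability theorem is from \citep{otp}.
The closest earlier argument to ours is that of Zaj\'\i\v cek \citep{zajicek78}, who covered the points where a monotone operator is multivalued by countably many Lipschitz hypersurfaces.
Our covering step is a stripped-down form of his idea.
Gaussian rotation is also classical \citep{fernique,pisier}, and Ota \citep{ota} recently combined it with differentiation of the maximum to prove uniqueness of maximizers of Gaussian processes on compact sets.
The step we have not found elsewhere is the displayed inequality, which applies the rotation to the exceptional set itself.
Appendix~\ref{app:related} compares the proofs in more detail.

\section{Background}
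\label{sec:background}

\paragraph{Optimal Transport.}
Throughout, $H$ is a real separable Hilbert space and $c(x,y)=\frac12\|x-y\|^2$.
We write $\mathcal P(H)$ for the Borel probability measures on $H$, and $\mathcal P_2(H)$ for those with finite second moment.
For $\mu,\nu\in\mathcal P_2(H)$, let $\Pi(\mu,\nu)$ be the set of their couplings, and put
\[
  C(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,\dd\pi .
\]
The infimum is attained for all such $\mu,\nu$, because $\Pi(\mu,\nu)$ is narrowly compact by Prokhorov's theorem and the integral is lower semicontinuous in $\pi$ \citep[Theorem~4.1]{villani}.
This is the only fact from transport theory that we use.
A minimizer is an \emph{optimal plan}.
A \emph{Monge map} minimizes $\int c(x,T(x))\,\mu(\dd x)$ among measurable maps with $T_\#\mu=\nu$.

\paragraph{The Semi-Dual Objective.}
A \emph{potential} is any function $V:H\to[-\infty,\infty)$ that is not identically $-\infty$.
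Its $c$-transform and its set of pointwise minimizers are
\[
  V^c(x):=\inf_{y\in H}\,[c(x,y)-V(y)],
  \qquad
  M_V(x):=\argmin_{y\in H}\,[c(x,y)-V(y)].
\]
The set $M_V(x)$ may be empty, and $V$ is finite at each of its points.
We call $V$ \emph{admissible} if it is Borel, $V\in L^1(\nu)$, and $V^c\in L^1(\mu)$.
An admissible $V$ is a \emph{Kantorovich potential} if
\begin{equation}
\label{eq:dual}
  \int V^c\,\dd\mu+\int V\,\dd\nu=C(\mu,\nu).
\end{equation}
These are the conventions of \citep[Appendix~B]{cykc}, except that we do not require $c$-concavity.
The SNOT problem is $\sup_V\inf_T\mathcal L(V,T)$, over admissible $V$ and measurable $T:H\to H$, where
\[
  \mathcal L(V,T):=\int\bigl[c(x,T(x))-V(T(x))\bigr]\,\mu(\dd x)+\int V\,\dd\nu .
\]
The bracket is at least $V^c(x)$, so $\mathcal L(V,T)$ is defined in $(-\infty,\infty]$.

\section{Identifiability on Hilbert Spaces}

We first state that ties are rare, a fact that involves neither $\mu$ nor $\nu$ (Section~\ref{sec:ties}).
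Identifiability is then a consequence (Section~\ref{sec:main}).

\subsection{Ties in the Inner Minimization}
\label{sec:ties}

A Borel subset of $H$ is \emph{Gaussian null} if it has measure zero for every nondegenerate Gaussian measure on $H$; see Appendix~\ref{app:gauss}.

\begin{proposition}[Ties are negligible]
\label{prop:ties}
For every potential $V$, the points $x$ at which $M_V(x)$ has more than one element are covered by countably many closed Gaussian null sets.
\end{proposition}

The covering sets are closed and do not depend on a choice of Gaussian measure.
Thus we never need to know that the set of ties is measurable.

\subsection{Recovery of the Monge Map for Regular Sources}
\label{sec:main}

\begin{definition}[Regular measure \citep{ags}]
A measure $\mu\in\mathcal P(H)$ is \emph{regular} if it vanishes on all Gaussian null sets.
\end{definition}

The following statement contains \citep[Theorem~3.2]{cykc}.

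\begin{theorem}[Identifiability for regular sources]
\label{thm:main}
Let $\mu,\nu\in\mathcal P_2(H)$ with $\mu$ regular, and let $V^\star$ be any Kantorovich potential.
Then there is a Monge map $T^\star$ from $\mu$ to $\nu$, unique up to $\mu$-null sets, and $(\operatorname{Id},T^\star)_\#\mu$ is the only optimal plan. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For $\mu$-almost every $x$,
\[
  \argmin_{y\in H}\,[c(x,y)-V^\star(y)]=\{T^\star(x)\}.
\]
\item A measurable map $T$ minimizes $\mathcal L(V^\star,\cdot)$ if and only if $T=T^\star$ $\mu$-almost everywhere.
In particular, every optimal max--min pair $(V^\star,T_{\mathrm{rec}})$ has $T_{\mathrm{rec}}=T^\star$ $\mu$-almost everywhere.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} proves the proposition and the theorem.
It uses two textbook properties of Gaussian measures, which are proved in Appendix~\ref{app:gauss}.

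\section{Regularization by Gaussian Smoothing}

For a singular source, \citep{cykc} proposes to add Gaussian noise before applying Theorem~\ref{thm:main}.
Let $Q$ be a nonnegative self-adjoint trace-class operator on $H$, with an orthonormal eigenbasis $(e_k)$ and eigenvalues $\lambda_k\ge0$.
Let $\gamma_Q=\mathcal N(0,Q)$, let $P$ be the orthogonal projection onto $K=\operatorname{Ker}(Q)$, and put
\[
  \kappa(x):=\sum_{k:\lambda_k>0}\frac{\langle x,e_k\rangle^2}{\lambda_k}\in[0,\infty].
\]

\begin{theorem}[Smoothing criterion {\citep[Theorem~4.1]{cykc}}]
\label{thm:smoothing}
Let $\mu\in\mathcal P(H)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item If $\gamma_Q*\mu$ is regular on $H$, then $P_\#\mu$ is regular on $K$.
\item The converse holds if $\kappa<\infty$ $\mu$-almost everywhere, and in particular if $Q$ has finite rank.
\item If $K=\{0\}$, then $\gamma_Q*\mu$ is regular, with no condition on $\mu$.
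\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:smoothing}, is independent of Theorem~\ref{thm:main}.
Parts (i) and (iii) are proved as in \citep{cykc}.
For (ii) we keep their Fubini argument on $K$, and replace the disintegration of $\mu$ and the Cameron--Martin dichotomy by one Cauchy--Schwarz bound.

\section{Conclusion}

Identifiability of the semi-dual inner minimizer follows from monotonicity of the minimizers, rotation invariance of a Gaussian pair, and full support of a nondegenerate Gaussian.
The argument is the same in finite and infinite dimensions, and it constructs the Monge map along the way.

\paragraph{Limitations.}
The contribution is the proof: the statements are due to \citep{cykc} or follow from the classical results in Appendix~\ref{app:related}.
As in \citep{cykc}, they concern exact optimizers of the population objective and give no error bound for a trained network.
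We do not revisit the consistency of plans under vanishing noise \citep[Theorem~4.2]{cykc}, which is a separate compactness argument.

\appendix

\section{Gaussian Measures and Rotations}
\label{app:gauss}

\begin{definition}[Nondegenerate Gaussian measure]
The law $\gamma$ of an $H$-valued random vector $X$ is \emph{Gaussian} if $\langle X,h\rangle$ is normal, possibly constant, for each $h\in H$.
It is \emph{nondegenerate} if $\langle X,h\rangle$ has positive variance whenever $h\ne0$.
\end{definition}

A Gaussian $X$ has a mean $m\in H$, meaning that $\mathbb E\langle X,h\rangle=\langle m,h\rangle$ for all $h$.
Indeed, choose $R$ with $\Prob(\|X\|\le R)>\frac12$.
The mean of a normal variable is its median, so $|\mathbb E\langle X,h\rangle|\le R\|h\|$, and the Riesz theorem gives $m$.
The next two facts are standard \citep{bogachev}.

\begin{lemma}[Rotation invariance and full support]
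\label{lem:gauss}
Let $X\sim\gamma$ be a nondegenerate Gaussian with mean $m$, and let $G$ be an independent copy of $X-m$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item If $s^2+t^2=1$, then $m+s(X-m)+tG$ has law $\gamma$.
\item $\Prob(G\in U)>0$ for every nonempty open set $U\subset H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inner product of this vector with any $h$ is normal, with the same mean and variance as $\langle X,h\rangle$. So the two characteristic functions agree.

(b) Let $S$ be the support of the law of $G$.
By (a) and independence, $su+tv\in S$ whenever $u,v\in S$ and $s^2+t^2=1$.
Taking $u=v$ shows that $S$ is stable under scalars in $[-\sqrt2,\sqrt2]$, and hence under all scalars.
Taking $s=t$ then shows that it is stable under addition.
Thus $S$ is a closed subspace.
If $h\perp S$, then $\langle G,h\rangle=0$ almost surely, so $h=0$. Hence $S=H$.
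\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Negligibility of ties}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $y\in M_V(x)$ and $w\in M_V(z)$.
Adding the inequalities $c(x,y)-V(y)\le c(x,w)-V(w)$ and $c(z,w)-V(w)\le c(z,y)-V(y)$ gives
\begin{equation}
\label{eq:monotone}
  \langle y-w,\,z-x\rangle\le0 .
\end{equation}

\emph{Covering.}
For distinct $a,b$ in a fixed countable dense subset of $H$, put $r=\|a-b\|/3$ and let $F$ be the closure of
\[
  E:=\{x:\ M_V(x)\text{ meets both balls }B(a,r)\text{ and }B(b,r)\}.
\]
These countably many sets cover the ties, since $a$ and $b$ can be taken arbitrarily close to two distinct minimizers.
For $x,z\in E$, apply \eqref{eq:monotone} with $y\in B(a,r)$ and $w\in B(b,r)$.
Since $\|(a-b)-(y-w)\|\le2r$, we obtain
\begin{equation}
\label{eq:cone}
  z-x\in\mathcal C:=\{g\in H:\ \langle a-b,g\rangle\le2r\|g\|\}.
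\end{equation}
The cone $\mathcal C$ is closed, so \eqref{eq:cone} holds for all $x,z\in F$.
Also $\mathcal C\ne H$, since $a-b\notin\mathcal C$.

\emph{Rotation.}
Let $\gamma$ be any nondegenerate Gaussian, take $X,m,G$ as in Lemma~\ref{lem:gauss}, and set
\[
  X_n:=m+\sqrt{1-n^{-2}}\,(X-m)+n^{-1}G .
\]
Each $X_n$ has law $\gamma$, and at every sample point $X_n\to X$ and $n(X_n-X)\to G$.
Suppose that $X_n\in F$ for infinitely many $n$.
Then $X\in F$, because $F$ is closed.
By \eqref{eq:cone}, $n(X_n-X)\in\mathcal C$ for those $n$, and so $G\in\mathcal C$.
Fatou's lemma for events and independence now give
\[
  \gamma(F)=\limsup_{n\to\infty}\Prob(X_n\in F)
  \le\Prob(X_n\in F\text{ infinitely often})
  \le\gamma(F)\,\Prob(G\in\mathcal C).
\]
By Lemma~\ref{lem:gauss}(b), $\Prob(G\in\mathcal C)<1$. Hence $\gamma(F)=0$.
\end{proof}

\subsection{The Monge map and the pointwise minimizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first assertion and (i)]
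Write $V=V^\star$ and consider the slack
\[
  \Delta(x,y):=c(x,y)-V(y)-V^c(x)\in[0,\infty].
\]
It is Borel, since $V^c$ is upper semicontinuous, and it vanishes exactly when $y\in M_V(x)$.
By \eqref{eq:dual}, every optimal plan $\pi$ satisfies $\int\Delta\,\dd\pi=0$.
By Proposition~\ref{prop:ties} and regularity, the ties lie in a Borel set $N$ with $\mu(N)=0$.
So every optimal plan is concentrated on the Borel set
\[
  \Gamma:=\{(x,y):\ x\notin N,\ \Delta(x,y)=0\},
\]
which has at most one point above each $x$.

Fix one optimal plan.
By inner regularity, it is concentrated on a $\sigma$-compact set $\Gamma_0\subset\Gamma$.
This is the graph of a map $T^\star$ on a $\sigma$-compact set $D$ with $\mu(D)=1$.
The map is Borel, because preimages of closed sets are $\sigma$-compact. Extend it by $0$ outside $D$.
By construction,
\[
  M_V(x)=\{T^\star(x)\}\qquad\text{for all }x\in D .
\]
Every optimal plan is concentrated on $\Gamma\cap(D\times H)=\Gamma_0$, and therefore equals $(\operatorname{Id},T^\star)_\#\mu$.
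Thus $T^\star$ transports $\mu$ to $\nu$ at cost $C(\mu,\nu)$, so it is a Monge map.
Any other Monge map has the same cost, so it induces an optimal plan and equals $T^\star$ almost everywhere.
\end{proof}

\subsection{The integrated minimizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
This step is the same as in \citep{cykc}. By \eqref{eq:dual},
\[
  \mathcal L(V^\star,T)=C(\mu,\nu)+\int\Delta(x,T(x))\,\mu(\dd x).
\]
The integral is nonnegative, and by (i) it is zero if and only if $T=T^\star$ $\mu$-almost everywhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:smoothing}}
\label{app:smoothing}

\begin{proof}
Let $Z\sim\gamma_Q$. For a Borel set $A\subset H$ put $\varphi_A(x):=\Prob(x+Z\in A)$.
By Fubini's theorem, $\varphi_A$ is Borel and $(\gamma_Q*\mu)(A)=\int\varphi_A\,\dd\mu$.

\textbf{Part (i).}
The projection $P$ maps nondegenerate Gaussians on $H$ to nondegenerate Gaussians on $K$.
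So if $B$ is Gaussian null in $K$, then $P^{-1}(B)$ is Gaussian null in $H$.
Since $PZ=0$ almost surely, $P_\#\mu(B)=(\gamma_Q*\mu)(P^{-1}(B))=0$.

\textbf{Part (ii).}
We use a standard quantitative form of the absolute continuity in the Cameron--Martin theorem: if $\kappa(x)<\infty$, then
\begin{equation}
\label{eq:cs}
  \varphi_A(x)^2\le e^{\kappa(x)}\,\varphi_A(Px)\qquad\text{for every Borel set }A .
\end{equation}
To prove it, write $x_k=\langle x,e_k\rangle$.
The law of the first $n$ coordinates of $x+Z$ has density
\[
  u\longmapsto\exp\Bigl(\sum_{k\le n,\ \lambda_k>0}\frac{x_ku_k-x_k^2/2}{\lambda_k}\Bigr)
\]
with respect to the law of the first $n$ coordinates of $Px+Z$.
Under the latter law, this density has second moment $\exp(\sum_{k\le n,\,\lambda_k>0}x_k^2/\lambda_k)\le e^{\kappa(x)}$.
Cauchy--Schwarz gives \eqref{eq:cs} for sets that depend on finitely many coordinates.
These sets form an algebra generating the Borel sets, and \eqref{eq:cs} is preserved under monotone limits of $A$.
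The monotone class theorem gives \eqref{eq:cs} in general.

Now suppose that $P_\#\mu$ is regular, and let $A$ be Gaussian null in $H$.
For every nondegenerate Gaussian $\eta$ on $K$, the Gaussian $\gamma_Q*\eta$ is nondegenerate on $H=K^\perp\oplus K$, so $\int_K\varphi_A\,\dd\eta=0$.
Hence $\{v\in K:\varphi_A(v)>0\}$ is Gaussian null in $K$, and $\varphi_A(Px)=0$ for $\mu$-almost every $x$.
By \eqref{eq:cs}, $\varphi_A=0$ $\mu$-almost everywhere, so $(\gamma_Q*\mu)(A)=0$.

\textbf{Part (iii).}
If $K=\{0\}$, then $x+Z$ is a nondegenerate Gaussian for every $x$. So $\varphi_A\equiv0$ whenever $A$ is Gaussian null.
\end{proof}

\section{Related Works}
\label{app:related}

We know of three earlier ways to rule out ties under Gaussian measures.

\paragraph{Differentiability of the potential.}
This is the route of \citep{ags,cykc}.
The convex function $\frac12\|\cdot\|^2-V^c$ may be infinite on a dense set, so it is first replaced by Lipschitz functions.
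One then needs the Aronszajn--Phelps theorem \citep{aronszajn,phelps}.
Its usual proof combines the finite-dimensional Rademacher theorem, a passage from finite-dimensional subspaces to $H$, and a comparison of two classes of null sets.
Our proof of Proposition~\ref{prop:ties} does not involve $V^c$ at all.

\paragraph{Hypersurfaces and line sections.}
Zaj\'\i\v cek covers the exceptional set by Lipschitz hypersurfaces for monotone operators \citep{zajicek78}, and by graphs of differences of convex functions for continuous convex functions \citep{zajicek79}.
Such coverings underlie the transport results in \citep{ghs} and \citep[Section~2.2]{ps}, and they give finer geometric information than we need.
To reach Gaussian nullity, one observes that a hypersurface meets transversal lines in at most one point, and slices each Gaussian along a transversal direction in its Cameron--Martin space.
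Cuesta and Matr\'an \citep{cm} also argue along lines, using conditional laws in an orthonormal basis.
We keep only the countable covering, a device that also appears in the Euclidean proof in \citep{gm}.
We construct no hypersurface, choose no direction adapted to $\gamma$, and take no conditional law.

\paragraph{Maximizers of Gaussian processes.}
For Gaussian $X$, the set $M_V(X)$ is the argmax of the Gaussian process $y\mapsto\langle X,y\rangle-\frac12\|y\|^2+V(y)$.
Kim and Pollard \citep[Lemma~2.6]{kp} prove uniqueness of maximizers for continuous processes on $\sigma$-compact spaces.
Ota \citep[Lemma~2.1]{ota} gives a rotation proof on compact spaces, by computing the one-sided derivatives of the maximum in the angle and using that they agree at almost every angle.
In our setting $H$ need not be $\sigma$-compact, $V$ need not be continuous, and one Borel exceptional set must serve all Gaussian measures.
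We share with Ota's proof the independence of position and velocity along a rotation, which is the basis of the Maurey--Pisier proof of Gaussian concentration \citep{pisier}.
Moore and Solecki \citep[Theorem~1.2]{ms} prove a related statement about sets of positive Gaussian measure under a fixed rotation.
Letting the angle tend to zero on a closed set is what allows Fatou's lemma to replace differentiation.

\end{document}
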